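# Uniqueness of Additive Independent Components on Bent or Nonresonant Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** To correct a biased submodel, Zeng, Wang, and Lin write a nonnormal covariate as a sum of independent random points on curves and adjust for the summands. We ask whether the law of such a sum determines the summands. We assume that they lie on smooth compact arcs and have smooth densities that are positive up to the ends. Two uniqueness theorems are proved, for any number of summands in any dimension $d\ge2$. First, a summand is determined up to translation if its arc is bent, that is, projects onto a planar graph with positive second derivative. This holds whatever the other arcs are, and arbitrary linear components may be added. Second, in the absence of linear components, arcs of any shape without straight pieces are determined under a nonresonance condition, which holds for almost every choice of the ends. As an application, when hidden confounders act additively along bent arcs, the submodel alone identifies their number, their individual contributions, and the regression coefficient. Examples show that uniqueness can fail for resonant arcs with inflections and for unbounded parabolas.

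## 1. Introduction

Zeng, Wang, and Lin [1] study the partially linear model

$$Y=\beta^TX+\gamma^TZ+f(U)+\varepsilon, \tag{1}$$

in which $\beta\in\mathbb R^p$ is of interest and $Z\in\mathbb R^q$ is a nuisance covariate. For nonnormal $Z$ they assume a representation

$$Z=\sum_{j=1}^qF_j(S_j), \tag{2}$$

where the $S_j$ are independent scalar variables and the $F_j$ are unknown curves. The submodel that omits $Z$ is then corrected by adding terms $g_j(S_j)=E(\gamma^TZ\mid S_j)$. Their regularity conditions give each $S_j$ a compact support and a density bounded away from zero.

This construction takes the components as given. In this paper we ask whether the law of a sum such as (2) determines its summands, and how many coordinates of the sum are needed. Neither answer is obvious. Unrestricted nonlinear independent component analysis is not identifiable [2], and probability laws do not in general factor uniquely under convolution [3].

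We show that two coordinates can suffice for any number of components. The summands are assumed to lie on smooth compact arcs, with smooth positive densities. Theorem 1 identifies every summand whose arc is bent, with no genericity condition. Theorem 2 identifies arcs of any shape without straight pieces, provided that their chords are nonresonant and there is no linear part. In both theorems the competing representation may use any number of smooth arcs of any shape.

Earlier results restrict the mixing or the number of components. For linear mixing, see Kagan et al. [4] and Eriksson and Koivunen [5]. Lachapelle et al. [6] identify additive nonlinear mixtures without using independence, but for $q$ scalar components their rank condition requires at least $2q$ observed coordinates. Janzing et al. [7] and Schennach and Hu [8] treat one curve in the plane with noise along the axes. The closest result is that of Gassiat et al. [9], who separate a light-tailed signal with dependent blocks from unknown noise with independent blocks. They do not decompose the signal itself. We know of no earlier uniqueness theorem for sums of arbitrarily many curved components.

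Several ideas in the proofs come from elsewhere. Blind deconvolution by sheets of a complex zero set is due to Lane and Bates [10], and Bianchi [11] uses the asymptotics of such sets for the covariogram problem. The factorization of exponential sums goes back to Ritt [12]. Linear components are eliminated by differentiation, as in [4]. The new step is to show that the ends and turning points of an arc produce an irreducible factor from which its law can be read off.

Section 2 states the results, Section 3 gives counterexamples, and Section 4 discusses limitations. The conditions and proofs are collected in the appendix.

## 2. Uniqueness of the Components

Throughout, $d\ge2$, and smooth means $C^\infty$.

***2.1. Arc Laws.*** An *arc law* is the law of $F(S)$ under conditions (C1) and (C2) of the appendix. That is, $F$ is a smooth embedding of $[0,1]$ in $\mathbb R^d$, and $S$ has a smooth density that is positive on the closed interval. We consider representations

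$$W=\sum_{j=1}^qF_j(S_j)+\sum_{l=1}^Nv_l\varepsilon_l. \tag{3}$$

Here all the $S_j$ and $\varepsilon_l$ are independent, each $F_j(S_j)$ has an arc law, and the $v_l\in\mathbb R^d$ are fixed vectors. The second sum is the *linear part*. The scalar variables $\varepsilon_l$ are arbitrary and need not have any moments. No relation between $q$ and $d$ is assumed.

***2.2. Bent Arcs.*** An arc is *bent* if, for some $\theta_1,\theta_2\in\mathbb R^d$,

$$\theta_1^TF'>0,\qquad \left(\frac{\theta_2^TF'}{\theta_1^TF'}\right)'>0\qquad\text{on }[0,1]. \tag{4}$$

Thus some planar projection of the arc is a graph with positive second derivative. Any sufficiently short arc around a point of nonzero curvature is bent.

**Theorem 1.** *Consider two representations of the form (3) of the same law. Each bent arc law occurs, up to translation, equally often in the two. The sums of all the remaining terms also have the same law up to translation.*

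In particular, a sum of independent bent components has no other representation of the form (3), apart from order and translation. The components may share an arc, or even be identically distributed.

***2.3. Arcs of General Shape.*** Write $a_j=F_j(0)$ and $b_j=F_j(1)$. Let $\mathcal C_j(\theta)$ be the set of points of the $j$th arc at which the tangent is orthogonal to $\theta$. This set is finite for almost every $\theta\in\mathbb R^d$. The arcs are *nonresonant* if, for almost every $\theta$, a relation

$$\sum_{j=1}^qn_j\,\theta^T(b_j-a_j)=\sum_{j=1}^q\ \sum_{x\in\mathcal C_j(\theta)}n_{j,x}\,\theta^T(x-a_j) \tag{5}$$

with integer coefficients forces $n_1=\dots=n_q=0$.

**Theorem 2.** *(i) Let $\mu_1,\dots,\mu_q$ be arc laws whose arcs are nonresonant and contain no line segment. Suppose that*

$$\mu_1*\dots*\mu_q=\nu_1*\dots*\nu_{q'}$$

*for some arc laws $\nu_k$. Then $q'=q$ and, after relabeling, each $\nu_j$ is a translate of $\mu_j$.*

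*(ii) For any $F_1,\dots,F_q$ satisfying (C1), the arcs $F_j([0,t_j])$ are nonresonant for Lebesgue almost every $(t_1,\dots,t_q)\in(0,1]^q$.*

Nonresonance concerns only the arcs. When it holds, part (i) applies to all densities allowed by (C2).

*Remark 3.* Suppose that the summands in (2) have arc laws and are either all bent or satisfy Theorem 2(i). Suppose also that $(s_1,\dots,s_q)\mapsto\sum_jF_j(s_j)$ is injective. Any other representation of $Z$ by independent arc laws uses translates of the same arcs. By injectivity, its summands equal the $F_j(S_j)$ almost surely, up to order and constants. Hence the adjustment terms $g_j(S_j)$ of [1] do not depend on the representation chosen.

***2.4. Recovery from the Submodel.*** Now let the components be unobserved, and let them act additively on $X$ as well:

$$Y=\beta^TX+\sum_{j=1}^Kg_j(S_j)+f(U)+\varepsilon,\qquad X=\sum_{j=1}^Km_j(S_j)+m_0(U)+\varepsilon_0. \tag{6}$$

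Assume that $S_1,\dots,S_K,U,\varepsilon,\varepsilon_0$ are independent and that $g_j(S_j)$, $m_j(S_j)$, $\varepsilon$, and $\varepsilon_0$ are centered with finite variances. Assume also that $\varepsilon_0\in\mathbb R^p$ is a finite linear combination of independent scalar variables and has a nonsingular covariance matrix.

**Theorem 4.** *Among such models in which every $(m_j(S_j),g_j(S_j))$ has a bent arc law, the law of $(Y,X,U)$ determines $K$, $\beta$, $f(U)$, and, up to order, the law of every pair $(m_j(S_j),g_j(S_j))$.*

For $p=1$, bentness holds when $m_j'$ and $(g_j'/m_j')'$ never vanish. The errors may be normal. For comparison, Lewbel et al. [13] identify a triangular system without instruments when one nonnormal confounder enters linearly.

***2.5. Consistent Estimation.*** Let $\mathcal A$ be the class of centered arc laws satisfying the uniform bounds (C3), and fix an integer $\bar q$. Let $\widehat\varphi_n$ be the empirical characteristic function of $n$ independent copies of $W$, and let $\varphi_\nu$ be the characteristic function of $\nu$. Define $(\widehat q,\widehat\mu_1,\dots,\widehat\mu_{\widehat q})$ as a minimizer of

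$$\int_{\mathbb R^d}\Big|\widehat\varphi_n(\xi)-\prod_{k=1}^{q'}\varphi_{\nu_k}(\xi)\Big|^2e^{-\|\xi\|^2}\,d\xi \tag{7}$$

over $q'\le\bar q$ and $\nu_k\in\mathcal A$.

**Theorem 5.** *Let $W$ have law $\mu_1*\dots*\mu_q$, where $q\le\bar q$ and $\mu_j\in\mathcal A$. Suppose that the $\mu_j$ are all bent or satisfy the assumptions of Theorem 2(i). Then, almost surely, $\widehat q=q$ for large $n$ and, after relabeling, $\widehat\mu_j\to\mu_j$ weakly.*

## 3. Counterexamples

***3.1. Resonant Arcs with Inflections.*** Let $\mu_{A,k}$ be the law of $(S,A\sin S)$, with $S$ uniform on $[0,2\pi k]$. Then $\mu_{A,2}=\mu_{A,1}*\pi_0$, where $\pi_0$ is uniform on the two points $(0,0)$ and $(2\pi,0)$. Consequently,

$$\mu_{1,1}*\mu_{2,2}=\mu_{1,2}*\mu_{2,1}. \tag{8}$$

These four arcs are analytic and contain no segment, and no two are translates. Thus nonlinearity cannot replace bentness in Theorem 1, and nonresonance cannot be dropped from Theorem 2. Almost every shortening of the two arcs on the left of (8) restores uniqueness.

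***3.2. Unbounded Parabolas.*** Let $S_1,S_2$ be independent standard normal variables. By rotation invariance, the law of

$$(c_1S_1,S_1^2)+(c_2S_2,S_2^2) \tag{9}$$

depends only on $c_1^2+c_2^2$. The choices $(c_1,c_2)=(1,7)$ and $(5,5)$ therefore give the same law from different parabolas. Thus compact support cannot be dropped from Theorem 1. If the $S_j$ are truncated to any compact intervals, the theorem applies and the parabolas are determined.

## 4. Some Remarks

The proofs use the jump of each density at the ends of its arc. Such jumps are present under the conditions of [1], but we require smooth densities where [1] requires one continuous derivative. We do not treat densities that vanish at the ends.

Theorem 2 does not allow a linear part. Resonant systems containing arcs that are not bent remain unclassified, although Theorem 1 still identifies their bent members. Theorem 5 gives no rate of convergence, and we make no claim about the cost of minimizing (7).

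## Appendix

## A. Conditions and Proofs

***A.1. Regularity Conditions (C1)–(C3).***

(C1) The map $F:[0,1]\to\mathbb R^d$ is smooth and injective, and $F'$ never vanishes.

(C2) The variable $S$ has a smooth density $r>0$ on $[0,1]$.

(C3) For fixed constants $c>0$ and $L_0,L_1,\dots$, we have $r\ge c$, $\|F(s)-F(t)\|\ge c|s-t|$, and $\|F\|_{C^k}+\|r\|_{C^k}\le L_k$ for every $k$.

Condition (C3) is used only in Theorem 5.

***A.2. Preliminary Lemmas.*** For an arc law $\mu$, let $M_\mu(z)=Ee^{z^TF(S)}$, an entire function on $\mathbb C^d$. Call $\theta\in\mathbb R^d$ *regular* if $\phi=\theta^TF$ has only nondegenerate critical points and $\phi'(0)\phi'(1)\ne0$. Regular directions form an open set. Its complement is null by Sard's theorem, since $F'\ne0$.

For regular $\theta$, the points $F(t)$ with $\phi'(t)=0$ are the *turning points*. Together with the two ends they form the *marked points*. Put $\kappa_y=1$ at an end and $\kappa_y=1/2$ at a turning point, and define

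$$c_{F(0)}=\frac{ir(0)}{\phi'(0)},\qquad c_{F(1)}=-\frac{ir(1)}{\phi'(1)},\qquad c_{F(t)}=r(t)\sqrt{\frac{2\pi}{|\phi''(t)|}}\;e^{i\pi\operatorname{sgn}\phi''(t)/4}. \tag{A.1}$$

These coefficients are unchanged by reparametrization and translation. The coefficient of a turning point always has positive real part. Coefficients belonging to a second law $\nu$ are written $\tilde c_y$.

**Lemma A.1.** *(i) As $\lambda\to\infty$,*

$$M_\mu(i\lambda\theta+\eta\log\lambda+\zeta)=\sum_{y\text{ marked}}c_y\,\lambda^{\eta^Ty-\kappa_y}e^{i\lambda\theta^Ty+\zeta^Ty}+o(\lambda^\omega), \tag{A.2}$$

*where $\omega=\max_y(\eta^Ty-\kappa_y)$. This is uniform on compact sets of regular $\theta$, of $\eta\in\mathbb R^d$, and of $\zeta\in\mathbb C^d$.*

*(ii) With $\delta=\lambda^{-1/2}$, there is a complete asymptotic expansion*

$$M_\mu(i\lambda\theta)\sim\sum_{y\text{ marked}}C_y(\delta)e^{i\lambda\theta^Ty}.$$

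*At a turning point, $C_y$ is an odd formal power series with leading term $c_y\delta$. At an end, it is an even series with leading term $c_y\delta^2$.*

*Proof.* The left side of (A.2) is $\int_0^1ue^{i\lambda\phi}dt$, where $u=re^{(\eta\log\lambda+\zeta)^TF}$. We have

$$|u^{(k)}(t)|\le C_k(\log\lambda)^k\lambda^{\eta^TF(t)}.$$

Use a partition of unity that separates the marked points. By stationary phase [14, Theorem 7.7.5], a piece containing a critical point $t$ equals

$$e^{i\lambda\phi(t)}\sum_{k<m}\lambda^{-k-1/2}(\mathcal L_ku)(t)+O(\lambda^{-m}\|u\|_{C^{2m}})$$

for every $m$, locally uniformly in $\theta$. Here $\mathcal L_k$ is a differential operator of order at most $2k$, and $\mathcal L_0$ is multiplication by $c_{F(t)}/r(t)$.

On the other pieces, integrate by parts $m$ times. This leaves boundary terms of order $\lambda^{-k-1}$, involving at most $k$ derivatives of $u$ at the ends, and a remainder of the same form. For large $m$ all remainders are $o(\lambda^\omega)$. The terms with $k\ge1$ are smaller than the corresponding leading terms by $O((\log\lambda)^{2k}\lambda^{-k})$. This proves (i), and taking $\eta=\zeta=0$ gives (ii). ∎

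**Lemma A.2.** *Let $\mu$ and $\nu$ be arc laws with the same ends, one of which is $a$. Suppose that a dense set of points $x$ on the arc of $\mu$ has the following property: for some direction regular for both laws, $x$ is a turning point of both and $c_x/c_a=\tilde c_x/\tilde c_a$. Then $\mu=\nu$.*

*Proof.* The arc of $\mu$ is a connected subset of the arc of $\nu$ containing both ends, so the arcs coincide. Parametrize both laws by $F$, with $F(0)=a$ and densities $r,\tilde r$. By (A.1), $r(t)/r(0)=\tilde r(t)/\tilde r(0)$ on a dense set. Continuity and normalization give $r=\tilde r$. ∎

For the next two lemmas, fix a bent arc law $\mu$, translated so that its ends are $0$ and $b$. Consider the open set of regular directions for which $\phi$ has exactly one critical point, a maximum. Put $\sigma=\theta_2^TF'/\theta_1^TF'$, with $\theta_1,\theta_2$ from (4). This open set contains the path

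$$\sigma(s)\theta_1-\theta_2,\qquad 0<s<1,$$

whose turning point is $F(s)$. Let $\Theta$ be the connected component containing the path, and let $x=x(\theta)$ be the turning point for $\theta\in\Theta$. Since $\phi'(0)>0>\phi'(1)$,

$$c_b/c_0>0. \tag{A.3}$$

By (4), no three points of the arc are collinear. Hence $b$ and $x$ are linearly independent. Let $\eta(\theta)$ be the vector in their span with $\eta^Tb=0$ and $\eta^Tx=-1/2$, and put

$$z(\theta,\lambda)=i\lambda\theta+\eta(\theta)\log\lambda.$$

This choice gives all three terms in (A.2) the same order $\lambda^{-1}$. Thus, if $\theta_n$ stays in a compact subset of $\Theta$ and $\lambda_n\to\infty$, then along a subsequence

$$f_n(\zeta):=\lambda_nM_\mu(z(\theta_n,\lambda_n)+\zeta)\longrightarrow H(\zeta)=c_0+c_be^{i\alpha_1+\zeta^Tb}+c_xe^{i\alpha_2+\zeta^Tx} \tag{A.4}$$

locally uniformly, for some limiting direction and real $\alpha_1,\alpha_2$.

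**Lemma A.3.** *The complex manifold $\{M_\mu=0,\ \nabla M_\mu\ne0\}$ has a connected component $V$ with the following property. For every compact $\mathcal K\subset\Theta$ and every $R$, if $\lambda$ is large enough and $\theta\in\mathcal K$, then all zeros of $M_\mu$ within distance $R$ of $z(\theta,\lambda)$ lie in $V$.*

*Proof.* In suitable affine coordinates, $\{H=0\}$ is

$$\{1+e^{w_1}+e^{w_2}=0\}\times\mathbb C^{d-2}.$$

The gradient of $H$ does not vanish on this set. The first factor covers $\mathbb C\setminus\{0,-1\}$ through $e^{w_1}$. Loops around $0$ and $-1$ add $2\pi i$ to $w_1$ and to $w_2$, respectively, so they act transitively on each fiber. Hence $\{H=0\}$ is connected. By Hurwitz's theorem on a transversal line, each of its points is a limit of zeros of $f_n$.

We may enlarge $\mathcal K$ to be compact and connected. There is an $R_0$ such that, for large $\lambda$ and all $\theta\in\mathcal K$, some zero of $M_\mu$ lies within $R_0$ of $z(\theta,\lambda)$. Otherwise we could find a sequence in (A.4) with no zeros in balls of increasing radius, contrary to Hurwitz's theorem.

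Next, for each $R$ and large $\lambda$, all zeros within $R$ of $z(\theta,\lambda)$ lie in a single component of the stated manifold. If not, take a sequence of offending pairs of zeros of $f_n$, possibly coincident. Pass to a subsequence along which they converge to zeros of $H$, and join these limits by a path in $\{H=0\}$. Cover the path by a finite chain of polydiscs in which $\{H=0\}$ is a holomorphic graph, with consecutive polydiscs sharing a zero of $H$. By Rouché's theorem, for large $n$ the zeros of $f_n$ in each polydisc also form a connected graph on which $\nabla f_n\ne0$, and consecutive graphs meet. This is a contradiction.

Take $R=R_0+1$. Since $z(\theta,\lambda)$ is continuous, the component just found is locally constant in $(\theta,\lambda)$. It is therefore constant on $\mathcal K\times[\lambda_0,\infty)$ for large $\lambda_0$. It does not change when $R$ or $\mathcal K$ is enlarged, and we call it $V$. ∎

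**Lemma A.4.** *If $\nu$ is any arc law and $M_\nu$ vanishes on $V$, then $\nu$ is a translate of $\mu$.*

*Proof.* Take $\theta\in\Theta$ regular for $\nu$, and put $\eta=\eta(\theta)$. By simultaneous Diophantine approximation, choose $\lambda_n\to\infty$ such that $e^{i\lambda_n\theta^Ty}\to1$ for every marked point $y$ of either law. Then (A.4) holds with $\alpha_1=\alpha_2=0$.

Apply (A.2) to $\nu$, with its own exponent $\omega$. Locally uniformly,

$$\lambda_n^{-\omega}M_\nu(z(\theta,\lambda_n)+\zeta)\longrightarrow E(\zeta)+T(\zeta).$$

Here $E$ is the sum of $\tilde c_ye^{\zeta^Ty}$ over the ends with $\eta^Ty=\omega+1$. Likewise, $T$ is the sum over the turning points with $\eta^Ty=\omega+1/2$. At least one of these sums is nonempty.

Every zero of $H$ is a limit of zeros of $f_n$, which correspond to points of $V$ by Lemma A.3. Hence $E+T$ vanishes wherever $H$ does. For $w\in\mathbb C$,

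$$H(\zeta+w\eta)=c_0+c_be^{\zeta^Tb}+e^{-w/2}c_xe^{\zeta^Tx},$$

$$(E+T)(\zeta+w\eta)=e^{w(\omega+1)}\{E(\zeta)+e^{-w/2}T(\zeta)\}.$$

When $c_0+c_be^{\zeta^Tb}\ne0$, we can choose $w$ to make the first expression zero. The second then vanishes too. By continuity, for all $\zeta$,

$$c_xe^{\zeta^Tx}E(\zeta)=(c_0+c_be^{\zeta^Tb})\,T(\zeta). \tag{A.5}$$

In particular, $T\ne0$. Let $\mathcal S$ be the set of turning points appearing in $T$. Their coefficients have positive real parts, so by (A.3) no cancellation occurs on the right of (A.5). Its exponents are exactly $\mathcal S\cup(\mathcal S+b)$, a set with at least $|\mathcal S|+1$ elements. The left side has at most two exponents.

It follows that $\mathcal S$ is a single point $\tilde x$, and that the ends of $\nu$ are $\tilde a=\tilde x-x$ and $\tilde a+b$. Comparing coefficients gives

$$\tilde c_{\tilde x}/\tilde c_{\tilde a}=c_x/c_0.$$

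Since $b\ne0$, the end $\tilde a$ does not depend on $\theta$. Translate $\nu$ so that $\tilde a=0$. The directions regular for $\nu$ are dense in $\Theta$, so the corresponding points $x(\theta)$ are dense in the arc of $\mu$. Lemma A.2 completes the proof. ∎

***A.3. Proof for Theorem 1.*** Fix a bent arc law $\mu$ and its manifold $V$. Let $\Psi$ and $\tilde\Psi$ be the products of the transforms of the arc laws in the two representations. Let $m$ be the difference between the numbers of translates of $\mu$ in them. Since $V$ is a connected complex manifold, a product of entire functions vanishes on $V$ only if one factor does. Lemma A.4 therefore gives

$$\Psi/\tilde\Psi=M_\mu^m\,G_1/G_2, \tag{A.6}$$

where $G_1,G_2$ are entire and neither vanishes identically on $V$.

Let $v_1,\dots,v_N$ list the nonzero directions in both linear parts. Adding a term with $\varepsilon_l=0$ if necessary, assume $N\ge1$. Near $\xi=0$ no characteristic function vanishes, so

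$$\log(\Psi/\tilde\Psi)(i\xi)=\sum_{l=1}^N\psi_l(v_l^T\xi)$$

with continuous functions $\psi_l$.

Fix a limit $H$ in (A.4), with its vectors $b$ and $x$. Choose a real $w_l\perp v_l$ that is not orthogonal to both $b$ and $x$. This is possible because $v_l^\perp$ has dimension $d-1$, whereas $\{b,x\}^\perp$ has dimension $d-2$. The operator $\mathcal D=\prod_l\partial_{w_l}$ annihilates the last sum in the sense of distributions. Hence the meromorphic function $\mathcal D\log(\Psi/\tilde\Psi)$ vanishes on an open subset of $i\mathbb R^d$, and so identically.

No $\partial_{w_l}M_\mu$ vanishes identically on $V$. Otherwise (A.4) and Lemma A.3 would give $\partial_{w_l}H=0$ on $\{H=0\}$. That would mean

$$(w_l^Tb)y_1+(w_l^Tx)y_2=0$$

for all nonzero $y_1,y_2$ with $c_0+y_1+y_2=0$, contrary to the choice of $w_l$.

We can thus choose a point of $V$ at which $G_1G_2\prod_l\partial_{w_l}M_\mu\ne0$. By (A.6), the function $M_\mu^N\,\mathcal D\log(\Psi/\tilde\Psi)$ is holomorphic near this point and takes the value

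$$m(-1)^{N-1}(N-1)!\prod_{l=1}^N\partial_{w_l}M_\mu$$

there. Therefore $m=0$.

The product of the characteristic functions of the bent summands is real analytic, and so is nonzero on a dense set. Canceling it and using continuity proves the last assertion. ∎

***A.4. Proof for Theorem 2.*** We first record a fact about any two arcs, possibly equal: for almost every $\theta$, distinct marked points have distinct values of $\theta^Ty$. Indeed, locally each marked point is a smooth function $y(\theta)$, and the gradient of $\theta^Ty(\theta)$ is $y(\theta)$. The set where two such functions agree but their gradients differ is null.

Translate the laws so that every $a_j=0$, preserving the convolution identity. Fix $j$. We consider directions $\theta$ with $\mathcal C_j(\theta)\ne\emptyset$. These have positive measure, because the arc has points of nonzero curvature. After discarding a null set, we may assume the following:

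- $\theta$ is regular for all the arcs and separates the marked points of each arc.
- The nonresonance condition holds at $\theta$.
- If $u$ is the chord vector of some $\nu_k$ and $\theta^Tu=\pm\theta^Tb_j$, then $u=\pm b_j$.

*Step 1: a polynomial identity.* Let $\Lambda\subset\mathbb R$ be the group generated by the values $\theta^Ty$ at all marked points. It is free abelian of finite rank. Let $\mathbb F=\mathbb C((\delta))$. The group ring $\mathbb F[\Lambda]$ is a Laurent polynomial ring, so it has unique factorization and its units are the monomials. Write $[h]$ for the monomial with exponent $h$.

Lemma A.1(ii) associates with each arc law the element $\sum_yC_y(\delta)[\theta^Ty]$. Denote these elements by $P_i$ for $\mu_i$ and by $\tilde P_k$ for $\nu_k$. Asymptotic expansions multiply. They are also unique, since a finite sum of exponentials $e^{i\lambda h}$ that tends to zero is identically zero. Hence

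$$\prod_iP_i=\prod_k\tilde P_k. \tag{A.7}$$

For a nonzero $Q\in\mathbb F[\Lambda]$, let $\operatorname{ord}Q$ be the least order in $\delta$ among its coefficients. This order is additive under multiplication.

*Step 2: $P_j$ is prime.* Write $P_j=D+C_{b_j}[\theta^Tb_j]$. We claim that $D$ is squarefree. By the parity statement in Lemma A.1(ii),

$$D/\delta=T_0+\delta c_0+O(\delta^2),\qquad T_0=\sum_{x\in\mathcal C_j(\theta)}c_x[\theta^Tx]\ne0.$$

Every nonzero coefficient of $D/\delta$ has order at most one.

Suppose that $D/\delta=Q^2B$. Rescale so that $\operatorname{ord}Q=\operatorname{ord}B=0$, and expand $Q=Q_0+\delta Q_1+\cdots$ and $B=B_0+\delta B_1+\cdots$ over $\mathbb C[\Lambda]$. Then

$$c_0=2Q_0Q_1B_0+Q_0^2B_1,$$

so $Q_0$ is a unit and hence a monomial. The coefficient of $D/\delta$ at its largest exponent is the square of the corresponding coefficient of $Q$ times that of $B$. The coefficient of $Q$ at its largest exponent therefore has order zero. The same holds at its smallest exponent. Both exponents appear in $Q_0$, so $Q$ is a monomial. This proves the claim.

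By nonresonance, there is a surjective homomorphism $\deg:\Lambda\to\mathbb Z$ with $\deg(\theta^Tb_j)=m>0$ that vanishes on every other exponent in $P_1,\dots,P_q$. Let $\Lambda_0$ be its kernel, and let $t$ be a monomial $[h]$ of degree one. Then $\mathbb F[\Lambda]=\mathbb F[\Lambda_0][t,t^{-1}]$ and

$$P_j=(\text{unit})\,t^m+D.$$

The element $D\in\mathbb F[\Lambda_0]$ is squarefree and has at least two terms, so it has a simple prime factor. Eisenstein's criterion shows that $P_j$ is prime.

*Step 3: its cofactor is a monomial.* By (A.7), $\tilde P_k=QP_j$ for some $k$ and $Q$. Define the width of an element as the largest degree of its exponents minus the smallest. Widths add under multiplication, and the left side of (A.7) has width $m$. Thus $Q$ and all the $\tilde P_l$ with $l\ne k$ have width zero. In particular, the two terms in

$$\tilde P_k=QD+QC_{b_j}[\theta^Tb_j]$$

have no exponent in common.

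Since $\operatorname{ord}P_j=1$ and $\operatorname{ord}\tilde P_k\ge1$, we have $\operatorname{ord}Q\ge0$. Each nonzero coefficient of $QC_{b_j}$ is therefore a coefficient of $\tilde P_k$ of order at least two. It must belong to an end, so it is an even series of order exactly two. Hence every nonzero coefficient of $Q$ is even and has order zero.

The even part of $\tilde P_k$ is now

$$Q\bigl(C_0+C_{b_j}[\theta^Tb_j]\bigr).$$

It has twice as many terms as $Q$. But it has exactly two terms, one for each end of $\nu_k$. Thus $Q$ is a monomial.

*Step 4: recovery of the law.* The even part shows that $\nu_k$ has chord $\pm b_j$. No other $\nu_l$ has this chord, since $\tilde P_l$ has width zero. Consequently, $k$ does not depend on $\theta$.

Let $\nu$ be the translate of $\nu_k$ with ends $0$ and $b_j$. For almost every direction under consideration, the element associated with $\nu$ is $P_j$ times an even series of order zero. By the fact recorded at the start, the two arcs then have the same turning points for almost every such direction. Moreover, $\tilde c_x/\tilde c_0=c_x/c_0$ at these points.

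These turning points are dense in the arc of $\mu_j$. Indeed, the points of nonzero curvature are dense, because the arc contains no segment. Each such interior point is a nondegenerate turning point for some direction, and all nearby directions have turning points near it. Lemma A.2 now gives $\nu=\mu_j$.

By nonresonance, distinct indices $j$ have different chords up to sign, so they give distinct indices $k$. Comparing the traces of the covariance matrices shows that no $\nu_k$ is left unmatched. This proves (i).

For (ii), fix $\theta$ regular for all the full arcs $F_j([0,1])$. Allow all their turning points on the right of (5), and put $b_j=F_j(t_j)$. Each function $\theta^TF_j$ is finite-to-one. Thus a given relation with some $n_j\ne0$ holds only on a null set of $(t_1,\dots,t_q)$, and there are countably many relations. The exceptional set of $(\theta,t_1,\dots,t_q)$ is Borel, because turning points are locally smooth in $\theta$. Fubini's theorem proves (ii). ∎

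***A.5. Proof for Theorem 4.*** We have $E(X\mid U)=m_0(U)$ and $E(Y\mid U)=\beta^Tm_0(U)+f(U)$. Subtracting these conditional means from $(X,Y)$ leaves

$$\sum_{j=1}^K\bigl(m_j(S_j),\ \beta^Tm_j(S_j)+g_j(S_j)\bigr)+\bigl(\varepsilon_0,\ \beta^T\varepsilon_0+\varepsilon\bigr).$$

This has the form (3). Its arcs are bent, since invertible linear maps preserve (4).

Theorem 1 determines $K$, the law of each summand, and the law of the last term. Centering removes the translations. The last term gives

$$\beta=\operatorname{Cov}(\varepsilon_0)^{-1}\operatorname{Cov}(\varepsilon_0,\beta^T\varepsilon_0+\varepsilon).$$

We then recover $f(U)$ from the conditional means, and the law of each $(m_j(S_j),g_j(S_j))$ by inverting the linear map. ∎

***A.6. Proof for Theorem 5.*** By (C3) and the Arzelà–Ascoli theorem, $\mathcal A$ is weakly compact. The criterion (7) is continuous, so a minimizer exists. By the strong law in the weighted $L^2$ space, the criterion at the true factorization tends to zero almost surely. Hence the fitted characteristic function converges to the true one in that space.

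Every subsequence has a further subsequence along which $\widehat q$ is constant and all fitted factors converge in $\mathcal A$. The limits form a factorization of the true law into centered arc laws. By Theorem 1 or Theorem 2, they are $\mu_1,\dots,\mu_q$ in some order. ∎
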